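# Spectral and Frobenius Approximation Within a Subspace: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\in\mathbb R^{m\times n}$, and let $B\in\mathbb R^{m\times r}$ have orthonormal columns. Among rank-$k$ matrices with columns in the range of $B$, the best Frobenius approximation to $C$ can miss the best spectral error by a factor $\sqrt2$. We determine how well a single matrix can serve both norms. Factors $\alpha\ge1$ in the spectral norm and $\rho\ge1$ in the Frobenius norm can always be achieved together if and only if $\alpha^2(\rho+\sqrt{\rho^2-1})\ge1+\rho$. In particular, the best common factor is $1.1322\ldots$, and some spectral optimum is always within $\sqrt2$ of the Frobenius optimum. A deterministic algorithm attains the whole curve. Finding the spectral optimum of least Frobenius error, however, is NP-hard.

## 1 Introduction

The truncated SVD $C_k$ is a best rank-$k$ approximation to $C$ in the spectral and Frobenius norms at once. A subspace restriction ends this coincidence. Call $Z$ *admissible* if $Z=B\Gamma$ with $\operatorname{rank}(\Gamma)\le k$, and let

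$$e_2=\min_{Z\text{ admissible}}\|C-Z\|,\qquad e_F=\min_{Z\text{ admissible}}\|C-Z\|_F .$$

Each problem is understood separately. Projecting $C$ onto the range of $B$ and then truncating attains $e_F$, with spectral error at most $\sqrt2\,e_2$ [1]. Sou and Rantzer [2] and Drineas, Kundu, Magdon-Ismail and Nambirajan [3] solve the spectral problem by a reweighted truncation. Kacham and Woodruff [4] give a faster approximate algorithm, and record an example of Moitra showing that the factor $\sqrt2$ in [1] is tight. The dependence of the minimizer on the norm is also discussed in [5].

We ask how much must be lost when one admissible matrix has to serve both norms. To our knowledge, the only guarantee available is the pair of factors $(\sqrt2,1)$ from [1]. The closest analogue concerns the Nehari problem, which has no rank constraint. There, an operator norm factor $\alpha>1$ is compatible with an $L^2$ factor $\alpha/\sqrt{\alpha^2-1}$ [6, 7]. For our problem, the following theorem gives the complete answer.

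**Theorem 1.** *Fix $k\ge1$ and $\alpha,\rho\ge1$. Every pair $C,B$ has an admissible $Z$ with $\|C-Z\|\le\alpha e_2$ and $\|C-Z\|_F\le\rho e_F$ if and only if*

$$\alpha^2\left(\rho+\sqrt{\rho^2-1}\right)\ge1+\rho. \tag{1}$$

*When (1) holds, Algorithm 1 finds such a $Z$ deterministically in time $O(T_{svd(C)}+mnr+kr^3)$.*

The boundary curve runs from $(\alpha,\rho)=(\sqrt2,1)$ to $(1,\sqrt2)$. It crosses the diagonal at

$$\alpha=\rho=\tfrac12\left(\sqrt{5+4\sqrt2}-1\right)=1.1322\ldots$$

### 1.1 Notation

The spectral, Frobenius and Schatten $p$-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$. The cost of an SVD of an $m\times n$ matrix is $T_{svd(C)}$. Calligraphic letters denote subspaces, $\mathcal B$ is the range of $B$, and $P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$. For symmetric $H$, we write $H[w]=w^THw$ and $\operatorname{tr}_{\mathcal W}H=\operatorname{tr}(P_{\mathcal W}H)$. The phrase "$H\le c$ on $\mathcal W$" means that $H[w]\le c\|w\|^2$ for all $w\in\mathcal W$.

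### 1.2 Matrix Background

1. Let $C_{\mathcal B}=BB^TC$ and $C_{\mathcal N}=C-C_{\mathcal B}$. We assume $k<r$, since otherwise $C_{\mathcal B}$ is optimal in both norms. Throughout,
$$d=r-k,\qquad F=B^TC,\qquad A=FF^T,\qquad \sigma=\sigma_{k+1}(C),\qquad \nu=\|C_{\mathcal N}\|.$$

2. Each $d$-dimensional $\mathcal W\subseteq\mathbb R^r$ gives an admissible matrix $Z_{\mathcal W}=B(I-P_{\mathcal W})F$, with
$$(C-Z_{\mathcal W})^T(C-Z_{\mathcal W})=C_{\mathcal N}^TC_{\mathcal N}+F^TP_{\mathcal W}F,\qquad \|C-Z_{\mathcal W}\|_F^2=\|C_{\mathcal N}\|_F^2+\operatorname{tr}_{\mathcal W}A. \tag{2}$$
These matrices suffice. Given an admissible $B\Gamma$, choose $\mathcal W$ orthogonal to the columns of $\Gamma$. Then $F^TP_{\mathcal W}F\preceq(F-\Gamma)^T(F-\Gamma)$, so passing to $Z_{\mathcal W}$ increases no singular value of the error.

3. Let $\mathcal F$ be spanned by eigenvectors for the $d$ smallest eigenvalues of $A$. By (2), $Z_{\mathcal F}=(C_{\mathcal B})_k$ attains $e_F$, and $\|C-Z_{\mathcal F}\|^2\le\sigma^2+\nu^2$.

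4. The optimal spectral error is $e_2=\max(\sigma,\nu)$; see [2, 3] and Corollary 5 in [4]. It is attained because the admissible set is closed.

5. For $Y\succeq0$, we have $xx^T\preceq Y$ if and only if $x\in\operatorname{range}(Y)$ and $Y^\dagger[x]\le1$ (compare Lemma 2 in [3]). For $X,Y\succeq0$, we have $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$.

## 2 Main Result

The two numbers $\sigma$ and $\nu$ that determine $e_2$ also determine the worst-case trade-off. For a target spectral error $\beta\ge\max(\sigma,\nu)$, define the *critical ratio* $\rho^*=\rho^*(\sigma,\nu,\beta)$ as the least $\rho\ge1$ such that

$$\beta^2\sqrt{\rho^2-1}+\rho\sqrt{(\beta^2-\sigma^2)(\beta^2-\nu^2)}\ \ge\ \sigma\nu. \tag{3}$$

If $\beta^2\ge\sigma^2+\nu^2$, then $\rho^*=1$. Otherwise $\rho^*>1$, and it is the unique value giving equality in (3).

**Theorem 2.** *(a) For every $C,B,k$ and every $\beta\ge e_2$, there is an admissible $Z$ with*
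$$\|C-Z\|\le\beta,\qquad \|C-Z\|_F\le\rho^*(\sigma,\nu,\beta)\,e_F .$$
*(b) For any prescribed $k\ge1$, $\sigma,\nu>0$ and $\beta\ge\max(\sigma,\nu)$, no smaller factor is valid for all inputs with these parameters.*

The critical ratio is symmetric in $\sigma$ and $\nu$, although one measures the rank restriction and the other the subspace restriction. The two ends of the trade-off also mirror each other. With $\tau=\min(\sigma,\nu)/\max(\sigma,\nu)$,

- the Frobenius optimum loses at most $\sqrt{1+\tau^2}$ in the spectral norm, by item 3, and
- a suitable spectral optimum loses at most the same factor $\sqrt{1+\tau^2}$ in the Frobenius norm, by Theorem 2.

One might hope to compute the best trade-off for each individual input. This is hard even at $\beta=e_2$, although each norm alone is easy.

**Theorem 3.** *Given rational $C,B,\phi$ and an integer $k$, it is NP-hard to decide whether some admissible $Z$ has $\|C-Z\|=e_2$ and $\|C-Z\|_F^2\le\phi$.*

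The endpoint $(1,\sqrt2)$ has a counterpart in every Schatten norm.

**Proposition 4.** *For every admissible $Z$ there is an admissible $Z'$ with $\|C-Z'\|=e_2$ and $\|C-Z'\|_{(p)}\le2^{1/p}\|C-Z\|_{(p)}$ for all $p>0$. The constant is best possible for each $p$.*

The proofs are in Section 3.

### 2.1 Construction Of Simultaneous Approximations

If $\beta^2\ge\sigma^2+\nu^2$, we simply use $Z_{\mathcal F}$. Assume therefore that $e_2^2\le\beta^2<\sigma^2+\nu^2$, which forces $\sigma,\nu>0$. We first express both errors through quadratic forms on $\mathbb R^r$. We then repair $\mathcal F$ by tilting it into some borrowed dimensions. Finally, we show that these dimensions can be returned at no cost.

#### 2.1.1 Replacing The Two Norms By Two Quadratic Forms

We use the reweighting of [2, 3], normalized as follows:

$$\Delta=I-\beta^{-2}C_{\mathcal N}^TC_{\mathcal N},\qquad H=F\Delta^\dagger F^T,\qquad \mathcal R=\{w:F^Tw\in\operatorname{range}(\Delta)\}.$$

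Here $0\preceq\Delta\preceq I$. If $\beta>\nu$, then $\Delta$ is invertible and $\mathcal R=\mathbb R^r$.

**Lemma 5.**

*(i) $\|C-Z_{\mathcal W}\|\le\beta$ if and only if $\mathcal W\subseteq\mathcal R$ and $H\le\beta^2$ on $\mathcal W$.*

*(ii) $A[w]\le H[w]$ for all $w\in\mathcal R$.*

*(iii) $H\le\sigma^2$ on some $d$-dimensional subspace of $\mathcal R$.*

So we must keep $\operatorname{tr}_{\mathcal W}A$ small subject to $H\le\beta^2$ on $\mathcal W$. Let $\mathcal S$ be spanned by eigenvectors for the $d$ smallest eigenvalues of the form $H$ restricted to $\mathcal R$. By (iii), $H\le\sigma^2$ on $\mathcal S$.

Choose an orthonormal basis of $\mathcal F\cap\mathcal R$ that diagonalizes the restriction of $H$, and extend it to an orthonormal basis $w_1,\dots,w_d$ of $\mathcal F$. Put $h_i=H[w_i]$ for the vectors in $\mathcal R$, and $h_i=\infty$ for the others. Define

$$a_i=A[w_i],\qquad b_i=\beta^2(1-a_i/h_i),$$

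with $b_i=0$ when $h_i=0$, and $b_i=\beta^2$ when $h_i=\infty$. The next lemma lets us charge the repair of $w_i$ to its own share $a_i+b_i$ of the optimal Frobenius error.

**Lemma 6.** *We have $0\le b_i\le\nu^2$ for all $i$, and $\sum_i(a_i+b_i)\le e_F^2$.*

This already handles $\beta=e_2$.

**Lemma 7.** *$\|C-Z_{\mathcal S}\|\le\beta$ and $\|C-Z_{\mathcal S}\|_F^2\le\left(1+\min(\sigma,\nu)^2/\beta^2\right)e_F^2$.*

For $\beta>\nu$, the matrix $Z_{\mathcal S}$ is the reweighted truncation $(C_{\mathcal B}\Delta^{-1/2})_k\Delta^{1/2}$ of [2, 3]. That matrix is therefore always a $\sqrt2$-approximation in the Frobenius norm. To reach the rest of the optimal curve, we need a different subspace.

#### 2.1.2 Borrowing And Returning Dimensions

Now let $\beta>e_2$, so that $\mathcal R=\mathbb R^r$ and $A\preceq H$. Let $J=\{i:h_i>\beta^2\}$. The span of $\{w_i:i\in J\}$ meets $\mathcal S$ only in $0$, so $|J|\le k$. Adjoin to $\mathbb R^r$ new orthonormal vectors $f_i$, $i\in J$, and extend the forms to $A\oplus\sigma^2I$ and $H\oplus\sigma^2I$. For each $i\in J$, replace $w_i$ by

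$$\frac{w_i+\sqrt{y_i}\,f_i}{\sqrt{1+y_i}},\qquad y_i=\frac{h_i-\beta^2}{\beta^2-\sigma^2}. \tag{4}$$

The resulting $d$ vectors are orthonormal and diagonalize the extended $H$ on their span $\mathcal F^+$. Each vector in (4) has value exactly $\beta^2$. Thus the extended $H$ is at most $\beta^2$ on $\mathcal F^+$, and

$$\operatorname{tr}_{\mathcal F^+}(A\oplus\sigma^2I)=\operatorname{tr}_{\mathcal F}A+\sum_{i\in J}\frac{y_i(\sigma^2-a_i)}{1+y_i}. \tag{5}$$

The key step removes the borrowed dimensions one at a time.

**Lemma 8.** *Let $A\preceq H$ be symmetric forms on a Euclidean space $\mathcal E$. Let $\beta>\sigma\ge0$, and suppose that $H\le\sigma^2$ on a $d$-dimensional $\mathcal S\subseteq\mathcal E$. Adjoin a unit vector $f\perp\mathcal E$, and put $A^+=A\oplus\sigma^2$ and $H^+=H\oplus\sigma^2$. If $H^+\le\beta^2$ on a $d$-dimensional $\mathcal W^+\subseteq\mathcal E\oplus\mathbb Rf$, then there is a $d$-dimensional $\mathcal W\subseteq\mathcal E$ with*
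$$H\le\beta^2\text{ on }\mathcal W,\qquad \operatorname{tr}_{\mathcal W}A\le\operatorname{tr}_{\mathcal W^+}A^+ .$$

#### 2.1.3 The Algorithm

Algorithm 1 assembles the construction, and Algorithm 2 implements Lemma 8.

**Algorithm 1. TwoNormApprox**$(C,B,k,\beta)$

Input: $C$, $B$, $1\le k<r$, and $\beta\ge e_2$.
Output: an admissible $Z$ satisfying Theorem 2(a).

1. Compute $F,A,\mathcal F$ and the thin SVDs of $C$ and $C_{\mathcal N}$. $\qquad O(T_{svd(C)}+mnr+r^3)$
2. **if** $\beta^2\ge\sigma^2+\nu^2$ **return** $Z_{\mathcal F}$.
3. Compute $H,\mathcal R,\mathcal S$, applying $\Delta^\dagger$ through the SVD of $C_{\mathcal N}$. $\qquad O(mnr+r^3)$
4. **if** $\beta=e_2$ **return** $Z_{\mathcal S}$.
5. Form $\mathcal W=\mathcal F^+$ by (4). $\qquad O(r^3)$
6. **for** $i\in J$, set $\mathcal W=$ **ReturnDimension**$(\mathcal W,f_i)$. $\qquad O(kr^3)$
7. **return** $Z_{\mathcal W}$. $\qquad O(mnr)$

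**Algorithm 2. ReturnDimension**$(\mathcal W^+,f)$

Input and output are as in Lemma 8, with $\mathcal E$ the orthogonal complement of $f$ in the current space. Let $M=\beta^2I-H$ on $\mathcal E$.

1. **if** $\mathcal W^+\subseteq\mathcal E$ **return** $\mathcal W^+$.
2. Let $\mathcal W_0=\mathcal W^+\cap\mathcal E$. Find the unit vector $v+cf\in\mathcal W^+$ orthogonal to $\mathcal W_0$, with $v\in\mathcal E$ and $c>0$.
3. Find a nonzero $u_0\in\mathcal S$ with $Mu_0\perp\mathcal W_0$. Scale it so that $u=(I-P_{\mathcal W_0})u_0$ has length $c$.
4. Find $\theta$ with $(\beta^2-\sigma^2)c^2\cos2\theta=(v^TMu_0)\sin2\theta$, and set
$$z_1=v\cos\theta+u\sin\theta,\qquad z_2=-v\sin\theta+u\cos\theta .$$
5. Among the nonzero $z_j$, let $z$ minimize $A[z]/\|z\|^2$. **return** $\mathcal W_0\oplus\mathbb Rz$.

## 3 Proofs

### 3.1 Lemmas 5, 6 and 7

*Proof of Lemma 5.* (i) By (2), the spectral bound is equivalent to $F^TP_{\mathcal W}F\preceq\beta^2\Delta$. Now $\|P_{\mathcal W}Fz\|$ is the maximum of $|w^TFz|$ over unit $w\in\mathcal W$. So the bound holds exactly when $F^Tww^TF\preceq\beta^2\Delta$ for all such $w$. Apply item 5.

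(ii) On the range of $\Delta$ we have $\Delta^\dagger\succeq I$.

(iii) Take $\mathcal L\subseteq\mathbb R^n$ of codimension at most $k$ on which $\|Cz\|\le\sigma\|z\|$. Since $\sigma\le\beta$,

$$\|Fz\|^2\le\sigma^2\|z\|^2-\|C_{\mathcal N}z\|^2\le\sigma^2\Delta[z]\qquad(z\in\mathcal L). \tag{6}$$

In particular, $F$ vanishes on $\mathcal L_0=\mathcal L\cap\ker\Delta$, so $F^T$ maps into $\mathcal L_0^\perp$. The subspace $\Delta\mathcal L$ also lies in $\mathcal L_0^\perp$, and has codimension at most $k$ there. Hence $\{w:F^Tw\in\Delta\mathcal L\}$ is a subspace of $\mathcal R$ of dimension at least $d$. If $F^Tw=\Delta z$ with $z\in\mathcal L$, then (6) gives

$$H[w]=\Delta[z]=w^TFz\le\sigma\|w\|\sqrt{H[w]},$$

so $H[w]\le\sigma^2\|w\|^2$. $\square$

*Proof of Lemma 6.* For $0<h_i<\infty$, put $x_i=h_i^{-1/2}\sqrt{\Delta^\dagger}F^Tw_i$. These vectors are orthonormal, lie in the range of $\Delta$, and satisfy $\Delta[x_i]=a_i/h_i$. The number of indices with $h_i=\infty$ is at most $\operatorname{codim}\mathcal R\le\dim\ker\Delta$. For these indices, choose orthonormal $x_i\in\ker\Delta$. In both cases,

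$$\|C_{\mathcal N}x_i\|^2=\beta^2(1-\Delta[x_i])=b_i .$$

Therefore $0\le b_i\le\nu^2$ and $\sum_ib_i\le\|C_{\mathcal N}\|_F^2$. Finally, $e_F^2=\|C_{\mathcal N}\|_F^2+\sum_ia_i$ by (2). $\square$

*Proof of Lemma 7.* The spectral bound follows from Lemma 5(i). Put $t_i=\min(\sigma^2,h_i)$. For $j\le d$, the $j$-th smallest eigenvalue of $H$ on $\mathcal R$ is at most $\sigma^2$. By Cauchy interlacing, it is also at most the $j$-th smallest of the $h_i$. Thus

$$\operatorname{tr}_{\mathcal S}A\le\operatorname{tr}_{\mathcal S}H\le\sum_it_i .$$

The definition of $b_i$ gives $a_i\ge t_i(1-b_i/\beta^2)$. As $t_i,b_i\le\beta^2$, this implies $a_i+b_i\ge\max(t_i,b_i)$. Consequently,

$$t_i-a_i\le\frac{t_ib_i}{\beta^2}=\frac{\min(t_i,b_i)\max(t_i,b_i)}{\beta^2}\le\frac{\min(\sigma,\nu)^2}{\beta^2}(a_i+b_i).$$

Sum over $i$, and use (2) and Lemma 6. $\square$

### 3.2 Lemma 8

The idea is that $\mathcal S$ supplies a vector $u$ at least as good as $cf$ for both forms. Substituting it creates cross terms, which we handle by a plane rotation. This rotation is the rank-one decomposition device of Sturm and Zhang [8].

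*Proof.* We follow Algorithm 2. Assume $\mathcal W^+\not\subseteq\mathcal E$, so that $\dim\mathcal W_0=d-1$, and write $s=\beta^2-\sigma^2>0$.

The condition $Mu_0\perp\mathcal W_0$ imposes $d-1$ linear equations on $\mathcal S$, so it has a nonzero solution. This solution has $M[u_0]\ge s\|u_0\|^2>0$, and hence lies outside $\mathcal W_0$. The scaling in step 3 is therefore possible. After scaling, $\|u_0\|\ge\|u\|=c$, so $M[u_0]\ge sc^2$.

Let $x,y\in\mathbb R$ and $w\in\mathcal W_0$. Then $xv+yu+w=xv+yu_0+w'$ for some $w'\in\mathcal W_0$. Since $x(v+cf)+w'\in\mathcal W^+$, we have $M[xv+w']+sc^2x^2\ge0$. It follows that

$$\begin{aligned}M[xv+yu+w]&=M[xv+w']+2xy\,v^TMu_0+y^2M[u_0]\\&\ge sc^2(y^2-x^2)+2xy\,v^TMu_0 .\end{aligned}\tag{7}$$

By the choice of $\theta$, the right side vanishes at $(x,y)=(\cos\theta,\sin\theta)$ and at $(-\sin\theta,\cos\theta)$. So $H\le\beta^2$ on both $\mathcal W_0+\mathbb Rz_1$ and $\mathcal W_0+\mathbb Rz_2$.

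Taking $(x,y,w)=(0,1,0)$ in (7) gives $M[u]\ge sc^2$. Hence $A[u]\le H[u]\le\sigma^2c^2$. From $z_1z_1^T+z_2z_2^T=vv^T+uu^T$ we obtain

$$\|z_1\|^2+\|z_2\|^2=1,\qquad A[z_1]+A[z_2]\le A[v]+\sigma^2c^2=A^+[v+cf].$$

The vector chosen in step 5 therefore satisfies $A[z]/\|z\|^2\le A^+[v+cf]$. Both $z$ and $v+cf$ are orthogonal to $\mathcal W_0$, so adding $\operatorname{tr}_{\mathcal W_0}A$ to each side proves the trace inequality. $\square$

### 3.3 Proof of Theorem 2

If $\beta^2\ge\sigma^2+\nu^2$, then (a) is item 3 and (b) is immediate. If $\beta=e_2>0$, then $(\rho^*)^2=1+\min(\sigma,\nu)^2/\beta^2$, and (a) is Lemma 7. We return to (b) for this endpoint below.

Assume now that $e_2^2<\beta^2<\sigma^2+\nu^2$. Write $\rho=\rho^*$ and

$$\gamma=\sqrt{\rho^2-1},\qquad \delta=\frac{(\beta^2-\sigma^2)(\beta^2-\nu^2)}{\beta^2},\qquad g=\sigma^2+\nu^2-\beta^2 .$$

All three numbers are positive, and $g+\delta=\sigma^2\nu^2/\beta^2$. Equality in (3) thus reads $(\gamma\beta+\rho\sqrt\delta)^2=g+\delta$. Comparing coefficients of $y$ yields the identity

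$$\gamma^2(1+y)(\beta^2+\delta y)-y(g-\delta y)=\left(\gamma\beta-\rho\sqrt\delta\,y\right)^2. \tag{8}$$

#### 3.3.1 Proving the upper bound

Apply Lemma 8 to $\mathcal F^+$ once for each borrowed dimension. The same $\mathcal S$ serves at every step. We obtain $\mathcal W\subseteq\mathbb R^r$ with $\|C-Z_{\mathcal W}\|\le\beta$ and, by (2) and (5),

$$\|C-Z_{\mathcal W}\|_F^2\le e_F^2+\sum_{i\in J}\frac{y_i(\sigma^2-a_i)}{1+y_i}.$$

For $i\in J$, we have $h_i=\beta^2+y_i(\beta^2-\sigma^2)$ and $b_i\le\nu^2$. Hence

$$a_i=h_i(1-b_i/\beta^2)\ge\beta^2-\nu^2+\delta y_i,$$

$$a_i+b_i=\beta^2+(h_i-\beta^2)(1-b_i/\beta^2)\ge\beta^2+\delta y_i .$$

Together with (8), these give

$$\frac{y_i(\sigma^2-a_i)}{1+y_i}\le\frac{y_i(g-\delta y_i)}{1+y_i}\le\gamma^2(\beta^2+\delta y_i)\le\gamma^2(a_i+b_i).$$

By Lemma 6, $\|C-Z_{\mathcal W}\|_F^2\le(1+\gamma^2)e_F^2=\rho^2e_F^2$. $\square$

#### 3.3.2 Proving the lower bound

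We use a weighted block version of the example in [4]:

$$C=\begin{bmatrix}\sqrt a\,I_k&0\\0&\sigma I_k\\ \nu I_k&0\end{bmatrix},\qquad B=\begin{bmatrix}I_k&0\\0&I_k\\0&0\end{bmatrix}. \tag{9}$$

Take $y=\gamma\beta/(\rho\sqrt\delta)$ and $a=\beta^2-\nu^2+\delta y$. Then (8) becomes

$$\frac{y(\sigma^2-a)}{1+y}=\gamma^2(a+\nu^2). \tag{10}$$

In particular $0<a<\sigma^2$, so $e_F^2=k(a+\nu^2)$. Also $a+\nu^2>\sigma^2$, so $\sigma_{k+1}(C)=\sigma$ and $\|C_{\mathcal N}\|=\nu$, as prescribed.

Here $A=aI\oplus\sigma^2I$ and $H=hI\oplus\sigma^2I$, where $h=\beta^2+y(\beta^2-\sigma^2)$. By item 2, it suffices to consider matrices $Z_{\mathcal W}$ of spectral error at most $\beta$. Let $w\in\mathcal W$ be a unit vector, and let $\lambda$ be the squared length of its first block. Lemma 5(i) gives $\lambda h+(1-\lambda)\sigma^2\le\beta^2$, that is, $\lambda\le1/(1+y)$. By (10),

$$A[w]=a+(1-\lambda)(\sigma^2-a)\ge a+\gamma^2(a+\nu^2).$$

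Summing over an orthonormal basis of $\mathcal W$ gives $\|C-Z_{\mathcal W}\|_F^2\ge\rho^2e_F^2$.

For the endpoint $\beta=e_2$, use the example built for some $\beta'>e_2$. Every spectral optimum has Frobenius ratio at least $\rho^*(\sigma,\nu,\beta')$ on that example. This tends to $\rho^*(\sigma,\nu,e_2)$ as $\beta'\downarrow e_2$. $\square$

### 3.4 Proof of Theorem 1

If $e_2=0$, then $Z_{\mathcal F}=C$. Otherwise scale so that $e_2=1$, and take $\beta=\alpha$. For $\sigma=\nu=1$, condition (3) is exactly (1). Decreasing $\sigma$ or $\nu$ can only make (3) easier to satisfy. So (1) is sufficient by Theorem 2(a), and necessary by Theorem 2(b) with $\sigma=\nu=1$. The running time is the sum of the costs listed in Algorithm 1. $\square$

### 3.5 Proof of Theorem 3

We reduce from Max-Cut on unweighted graphs, which is NP-hard [9]. Given a graph on $N$ vertices, let $\ell^*$ be the least number of edges left uncut by a bipartition. Below, $\mathrm{poly}$ denotes a fixed polynomial in $N$, independent of the graph and of $\epsilon$, which may change from line to line. Matrix names are local to this proof.

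*Step 1: a problem over orthogonal matrices.* Let $L_{ij}=1=-L_{ji}$ for each edge $i<j$, with all other entries zero. Let $D$ be diagonal with entries $d_i=i^2/(1+i^2)$, whose gaps are at least $1/\mathrm{poly}$. For orthogonal $U$ and $0<\epsilon\le1$, put

$$\Phi(U)=\|DU-UD-\epsilon L\|_F^2 .$$

We claim that $|\min\Phi-2\epsilon^2\ell^*|\le\mathrm{poly}\cdot\epsilon^3$.

For the upper bound, take signs $s_i$ describing an optimal cut. Set $\Omega_{ij}=\epsilon s_iL_{ij}/(d_i-d_j)$ when $s_i\ne s_j$, and $\Omega_{ij}=0$ otherwise. This matrix is skew-symmetric, so $U=\operatorname{diag}(s)e^\Omega$ is orthogonal. Up to entrywise error $\mathrm{poly}\cdot\epsilon^2$, the matrix $DU-UD$ equals $\epsilon L$ on cut edges and vanishes elsewhere. This gives the upper bound.

For the lower bound, let $U$ be a minimizer and put $E=DU-UD$. From $\Phi(U)\le\Phi(I)$ we get $\|E\|_F\le2\epsilon\|L\|_F$. The off-diagonal entries of $U$ therefore have size at most $\mathrm{poly}\cdot\epsilon$, and each $U_{ii}$ is within $\mathrm{poly}\cdot\epsilon^2$ of a sign $s_i$. Orthogonality of columns $i$ and $j$ gives

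$$|s_iU_{ij}+s_jU_{ji}|\le\mathrm{poly}\cdot\epsilon^2 .$$

On an edge $i<j$ with $s_i=s_j$, it follows that $|E_{ij}-E_{ji}|\le\mathrm{poly}\cdot\epsilon^2$. Such an edge contributes

$$(E_{ij}-\epsilon)^2+(E_{ji}+\epsilon)^2\ge\tfrac12(2\epsilon-E_{ij}+E_{ji})^2\ge2\epsilon^2-\mathrm{poly}\cdot\epsilon^3$$

to $\Phi(U)$. There are at least $\ell^*$ such edges, which proves the claim. Fix a rational $\epsilon=1/\mathrm{poly}$ for which the error in the claim is at most $\epsilon^2/4$.

*Step 2: a problem over projectors.* By polar decomposition, every rank-$N$ orthogonal projector on $\mathbb R^{2N}$ has the form

$$P(U,Q)=VV^T,\qquad V=\begin{bmatrix}U\sqrt{I-Q}\\ \sqrt Q\end{bmatrix},$$

with $U$ orthogonal and $0\preceq Q\preceq I$. Put $Q_0=I-D$ and $R=\sqrt{DQ_0}=\operatorname{diag}(i/(1+i^2))$. Define the rational matrices

$$K=\epsilon(DL-LD)R^{-1},\qquad X_0=-\begin{bmatrix}2D&K\\K^T&0\end{bmatrix}.$$

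The upper blocks of $P(U,Q_0)$ are $UDU^T$ and $UR$. Expanding $\Phi$ therefore gives

$$\operatorname{tr}(X_0P(U,Q_0))=\Phi(U)-c_0,\qquad c_0=2\operatorname{tr}D^2+\epsilon^2\|L\|_F^2 .$$

Suppose $Q\preceq Q_0$, and let $\eta=\operatorname{tr}(Q_0-Q)$. By item 5, $\|P(U,Q)-P(U,Q_0)\|\le3\sqrt\eta$. So replacing $Q_0$ by $Q$ changes the trace above by at most $q\sqrt\eta$, for some integer $q=\mathrm{poly}$. Put $\omega=q^2/\epsilon^2$, $X=X_0-\omega(0\oplus I)$ and $c_1=c_0+\omega\operatorname{tr}Q_0$. Then

$$\operatorname{tr}(XP(U,Q))+c_1\ge\Phi(U)+\omega\eta-q\sqrt\eta\ge\Phi(U)-\epsilon^2/4,$$

and the left side equals $\Phi(U)$ when $Q=Q_0$. Hence $\mu=\min\{\operatorname{tr}(XP(U,Q)):Q\preceq Q_0\}$ satisfies

$$|\mu+c_1-2\epsilon^2\ell^*|\le\epsilon^2/2. \tag{11}$$

*Step 3: the approximation instance.* Let $H=\frac12\left(I+(0\oplus Q_0^{-1})\right)$. Then

$$P(U,Q)\preceq H^{-1}\iff V^THV\preceq I\iff Q\preceq Q_0 .$$

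Choose positive rationals $c_2,c_3$ of polynomial bit length such that $A=c_2(X+c_3I)$ satisfies $0\prec A\preceq\frac12I\preceq H$.

A rational positive semidefinite matrix has a rational rectangular Gram factor computable in polynomial time. Indeed, take an $LDL^T$ factorization and write each pivot $x/y$ as $xy/y^2$. The binary expansion of $xy$ expresses it as a short sum of squares.

Factor $A=FF^T$ in this way, and append a zero column to $F$. Since $A\preceq H$, we can also factor $I-F^TH^{-1}F=G^TG$. Let

$$C=\begin{bmatrix}F\\G\end{bmatrix},\qquad B=\begin{bmatrix}I_{2N}\\0\end{bmatrix},\qquad k=N .$$

The zero column ensures that $\nu=\|G\|=1$. As $F$ has full row rank, (2) shows that $\|C-Z_{\mathcal W}\|\le1$ exactly when $P_{\mathcal W}\preceq H^{-1}$. Such projectors exist, so $e_2=1$. By item 2, the least squared Frobenius error among spectral optima is

$$\|G\|_F^2+c_2(\mu+c_3N).$$

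By (11), an integer $\ell$ satisfies $\ell^*\le\ell$ if and only if $\mu\le(2\ell+1)\epsilon^2-c_1$. Substituting this bound for $\mu$ gives the required threshold $\phi$. $\square$

### 3.6 Proof of Proposition 4

We may assume $Z=Z_{\mathcal W}$. Let $E=C-Z$, and let $j$ be the number of singular values of $E$ exceeding $e_2$. If $j=0$, take $Z'=Z$.

Otherwise, note that the part of $E$ orthogonal to $B\mathcal W$ is $C_{\mathcal N}$. Item 4, applied to $E$ and $B\mathcal W$ with rank $j$, gives a subspace $\mathcal T\subseteq B\mathcal W$ of dimension at most $j$ such that $E_1=(I-P_{\mathcal T})E$ has norm at most $e_2$. Moreover, $E_1=(I-P_{\mathcal B_1})C$, where $\mathcal B_1=B(\mathcal W^\perp)\oplus\mathcal T$.

Apply item 4 again, now to $C$ and $\mathcal B_1$. It gives a $k$-dimensional $\mathcal B_2\subseteq\mathcal B_1$ for which $Z'=P_{\mathcal B_2}C$ has spectral error $e_2$. The matrix $C-Z'$ differs from $E_1$ by rank at most $j$. Therefore

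$$\sigma_{i+j}(C-Z')\le\sigma_i(E_1)\le\sigma_i(E)\quad(i\ge1),\qquad \sigma_i(C-Z')\le e_2<\sigma_i(E)\quad(i\le j).$$

Summing $p$-th powers proves the bound.

For sharpness, take (9) with $\sigma=\nu=1$ and $0<a<1$. By Lemma 5(i), spectral optimality forces $\mathcal W$ to be the second coordinate block. The error then has $2k$ singular values equal to $1$. The error of $Z_{\mathcal F}$ has only $k$ nonzero singular values, each equal to $\sqrt{1+a}$. Let $a\downarrow0$. $\square$

## 4 Discussion

We have determined all pairs of spectral and Frobenius guarantees that one rank-$k$ matrix within a subspace can always meet. The answer does not depend on $k$ or on the dimensions, and $3\times2$ matrices already show that it is sharp. Algorithm 1 can follow any method that produces a subspace, such as column selection or a randomized range finder. It keeps the rank at $k$ and comes within $13.3\%$ of the best rank-$k$ error in that subspace in both norms.

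Two questions remain open. For Schatten norms other than the Frobenius norm, Proposition 4 gives only the endpoint $\alpha=1$ of the trade-off. Also, Theorem 3 rules out exact optimization of the Frobenius error under a spectral constraint unless P = NP, but it leaves room for an approximation scheme.

As in [3], running times assume exact arithmetic and treat the SVD as a primitive. We have not analyzed the behavior of Algorithm 2 under rounding.
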